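# Probabilities of Causation in All Dimensions: Tight Closed-Form Bounds for Every Presburger Counting Query

Claude

*Autonomous unpublished manuscript*

## Abstract

Tight closed-form bounds on probabilities of causation (PoCs) are known for conjunctions of counterfactuals, with any number of treatments. This paper determines how large a query language can have such formulas. We sort the responses to each treatment into a fixed finite set of categories. A query may be any event or benefit function defined in Presburger arithmetic from the numbers of treatments in these categories. We prove that every such query has one finite closed form, computable from the query, that is tight for every number of treatments and all compatible experimental and observational data. Its coefficients are rational functions of the sizes of boundedly many sets of treatments. The theorem also covers structural assumptions written in the same language. For a fixed outcome scale, it covers instruments and covariates of fixed finite range. We then prove that the language is maximal: with counting quantifiers available, adding any non-Presburger relation on counts produces an event with no closed form. Two examples give explicit new bounds.

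## 1 Introduction

A physician choosing among many drugs needs to know how one patient would respond across all of them. Would one drug help while another harms? Would more drugs help than harm? Was the patient's own choice among the best third? These are questions about probabilities of causation, which underlie unit selection [Li and Pearl, 2019] and personalized decision making [Mueller and Pearl, 2023]. Data rarely identify them, so one seeks tight bounds.

Pearl [1999] defined the binary PoCs, and Tian and Pearl [2000] bounded them tightly through the linear program of Balke [1995]. Enumerating the dual vertices of this program yields symbolic bounds for many other problems [Sachs et al., 2023]. The enumeration must be repeated for each number of treatments, and the program grows exponentially with that number.

For arbitrarily many treatments, Li and Pearl [2024] gave recursive bounds. Shu, Wang and Li [2025] found closed forms for four families of conjunctions, checked tightness in low dimensions, and conjectured it in general. Shu and Li [2026] proved the conjecture. The questions above, however, are not conjunctions. Adding the bounds of their constituent conjunctions generally loses tightness, since different models attain different summands. Analytical results for instruments with general ranges [Song et al., 2024; Boushehrian et al., 2026] also rest on arguments specific to one model.

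The formula of Shu et al. suggests that a general principle is at work. However many treatments there are, each of its terms distinguishes only a few sets of treatments, and its coefficients depend only on the sizes of those sets. In this paper, we prove that the same holds for every query defined by counting treatments in finitely many categories and applying linear arithmetic. One finite computation therefore settles all dimensions. We also prove that the arithmetic cannot be enlarged.

Several results outside causal inference are close to ours. Structured multi-marginal transport problems can be solved numerically in polynomial time [Altschuler and Boix-Adserà, 2023]. Parametric descriptions have been studied for integer hulls of fixed dimension [Calegari and Walker, 2013], for symmetric cones generated by finitely many orbits [Le and Römer, 2023], and for symmetric multilinear polynomials [Xu et al., 2020]. In our setting, both the dimension and the number of vertex orbits grow. Our proof uses the decomposition of Graver [1975], whose uniformity in the dimension is familiar from $n$-fold integer programming [De Loera et al., 2008]. The converse uses a theorem of Michaux and Villemaire [1996], and its logical step parallels a result of Bès [2013] on monadic logic.

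### 1.1 Key Contributions

- We give an algorithm that turns any Presburger counting query over finitely many categories into a closed form that is tight for every number of treatments (Theorem 5).
- We show that each such formula can be evaluated with polynomially many arithmetic operations and no linear programming (Theorem 6).
- We prove that no proper extension of this language by relations on counts has closed forms for all its queries (Theorem 8).

## 2 Preliminaries

The treatment $X$ takes values $x_1,\dots,x_n$, and the outcome $Y$ takes finitely many values. In a Structural Causal Model (SCM), $y_x$ denotes the event $Y_x=y$. Experimental data give $P(y_x)$, and observational data give $P(x,y)$. A bound is *tight* if it is valid and some model compatible with the data attains it. We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$.

The tight upper bound on $P({y_1}_{x_1},\dots,{y_k}_{x_k})$ is [Shu et al., 2025; Shu and Li, 2026]

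$$
\min\left\{
\begin{array}{ll}
\sum_{j\le k}P(x_j,y_j)+\sum_{j>k}P(x_j),&\\[2pt]
P({y_j}_{x_j}),& j\le k,\\[2pt]
\frac1{|J|-1}\sum_{j\in J}\big[P({y_j}_{x_j})-P(x_j,y_j)\big],& J\subseteq[k],\ |J|\ge2
\end{array}\right\}.\tag{1}
$$

**Definition 1 (Counting language).** The language $\mathcal L$ consists of first-order formulas over $(\mathbb N,0,1,+,\le)$, with the additional quantifier "there are exactly $w$ numbers $v$ such that". A set is *definable* if a formula of $\mathcal L$ defines it. An integer-valued function is definable if the graphs of its positive and negative parts are.

We use three classical facts, all of which are effective.

1. The counting quantifier can be eliminated, so $\mathcal L$ defines exactly the Presburger sets [Schweikardt, 2005].
2. Every Presburger set is a Boolean combination of linear inequalities and congruences [Presburger, 1929].
3. Every Presburger set is a finite union of *linear sets* $\{a+Au:u\in\mathbb N^r\}$, where $a$ and $A$ have entries in $\mathbb N$ [Ginsburg and Spanier, 1966].

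## 3 Main Results

We first describe the queries and data, then state the closed-form theorem and its converse. Proofs are in the appendix.

### 3.1 Designs and Counting Queries

We describe a unit by a word $z\in\Sigma^n$ over a finite alphabet, with one letter per treatment. Its *profile* $N(z)\in\mathbb N^\Sigma$ counts the occurrences of each letter.

**Definition 2 (Design and query).** A *design* consists of a finite alphabet $\Sigma$, a map $\phi:\Sigma\to\mathbb Z^d$ with first coordinate $1$, and a definable set $D\subseteq\mathbb N^\Sigma$. None of these depends on $n$.

A *model* is a random word $Z$ in $\Omega_n=\{z\in\Sigma^n:N(z)\in D\}$. Its *data* are the vectors $P_j=E[\phi(Z_j)]$ for $j\in[n]$. Data are *compatible* if some model produces them.

A *counting query* is a definable map $F:D\to\mathbb Z^q$. For a benefit vector $\theta\in\mathbb R^q$, its tight upper bound is

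$$U_n(P,\theta)=\max\{E[\theta\cdot F(N(Z))]:Z\text{ is a model with data }P\}.$$

The tight lower bound is $-U_n(P,-\theta)$, and mixtures attain every value in between. For an event, take $F$ to be its indicator and $\theta=1$. No symmetry is assumed of the data or of the models.

**The standard design.** Fix a finite set $\Gamma$ of categories, and let $\chi_j$ assign a category to each outcome of treatment $x_j$. The maps $\chi_j$ may differ and may record the class of the treatment. The number of outcome values is unrestricted. Put

$$Z_j=\big(\chi_j(Y_{x_j}),\ \mathbf 1\{X=x_j\}\big)\in\Gamma\times\{0,1\}.$$

Let $D$ require exactly one letter with second coordinate $1$. Let $\phi$ list the constant $1$ and the indicators of all letters. By consistency, the data are

$$
P(Z_j=(c,1))=\sum_{y:\chi_j(y)=c}P(x_j,y),\qquad
P(Z_j=(c,0))=\sum_{y:\chi_j(y)=c}\big[P(y_{x_j})-P(x_j,y)\big].\tag{2}
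$$

**Lemma 3.** Fix experimental and observational distributions that come from an SCM. The laws of $Z$ in the SCMs that reproduce them are exactly the laws on $\Omega_n$ satisfying (2).

If the category records whether $j\le k$, $j=p$, $y=y_j$ and $y=y_q$, then each of the four families of Shu et al. is a single counting query. On a fixed ordinal scale, so are the three questions in the introduction and the regret $\max_jY_{x_j}-Y$.

**Other designs.** With a fixed outcome set, Definition 2 also includes the following.

- *Noncompliance.* For an instrument with a fixed number of levels, $Z_j$ records $Y_{x_j}$ and the levels under which the unit takes $x_j$. The set $D$ requires each level to occur in exactly one letter, and the data are $P(x_j,y\mid\text{level})$. This is the program of Balke and Pearl [1997] with $n$ treatments.
- *Separate covariate tables.* Each letter also records a pre-treatment covariate vector of fixed finite range, and $D$ requires all letters to agree on it. The map $\phi$ lists only the available cross-tabulations, as in Xie and Li [2026].
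- *Structural assumptions.* Any definable restriction can be added to $D$. Examples are "each unit chooses a best treatment" and "at most a tenth of the treatments are worse than control".

### 3.2 Closed-Form Bounds in All Dimensions

The next definition abstracts the shape of (1).

**Definition 4 (Closed form).** A *term* with $B$ blocks has two ingredients.

- Coefficient vectors $r_1(s,\theta),\dots,r_B(s,\theta)$ of length $d$. Their entries are linear in $\theta$ and rational functions over $\mathbb Q$ in $s=(s_1,\dots,s_B)$.
- A *side condition*, which is a Boolean combination of linear congruences in $s$ and integer polynomial inequalities in $(s,\theta)$. It must exclude zero denominators.

Let $(J_1,\dots,J_B)$ be a partition of $[n]$, with empty blocks allowed, whose sizes $s_b=|J_b|$ satisfy the side condition. It gives the *instance*

$$\sum_{b=1}^B r_b(s,\theta)\cdot\sum_{j\in J_b}P_j.\tag{3}$$

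A *closed form* is a finite list of terms, independent of $n$. Its value is the minimum of all their instances.

**Theorem 5 (Closed forms for counting queries).** There is an algorithm that, given a design and a counting query, outputs a closed form whose value equals $U_n(P,\theta)$ for every $n\ge1$, every $\theta$, and all compatible data $P$.

The main step shows that Balke's program always has an optimal dual solution with a bounded number of distinct coefficient vectors. This holds even when all $n$ treatments have different data.

The theorem also gives the testable implications of any definable assumption. Take the indicator of the assumption as the query. Data compatible with the design are then compatible with the assumption exactly when the closed form equals $1$.

### 3.3 Evaluating the Bounds

A closed form ranges over exponentially many partitions, as (1) does. They need not be enumerated.

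**Theorem 6 (Evaluation).** Fix a term and admissible sizes $s$ with sum $n$, and put $\kappa_{jb}=r_b(s,\theta)\cdot P_j$. The minimum of (3) over partitions with these sizes is

$$\max_{\pi}\Big[\sum_b s_b\pi_b+\sum_{j=1}^n\min_b(\kappa_{jb}-\pi_b)\Big].\tag{4}$$

Here $\pi$ ranges over the vectors obtained as follows. Choose a spanning tree on $[B]$, label each edge $bb'$ with a treatment $j$, and solve $\pi_1=0$ and $\pi_b-\pi_{b'}=\kappa_{jb}-\kappa_{jb'}$. Hence a fixed closed form with at most $B$ blocks per term can be evaluated in $O(n^{2B-1})$ arithmetic operations.

### 3.4 Maximality of the Counting Language

For the converse, we rule out a much wider class of formulas than Definition 4.

**Definition 7 (Expression).** *Variables* range over $\{0,\dots,n\}$, subsets of $[n]$, or permutations of $[n]$. *Atoms* are integer constants, $n$, integer variables, and sizes of set variables. An *expression* is built from atoms and data entries by finitely many uses of:

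- addition, subtraction, multiplication, minimum and maximum;
- sums, minima and maxima over variables, restricted by arbitrary conditions, with empty minima and maxima omitted;
- division by an integer polynomial in the atoms, wherever it is nonzero.

Every closed form with a fixed rational $\theta$ is an expression. For a family $\mathcal R$ of relations on $\mathbb N$, let $\mathcal L(\mathcal R)$ be $\mathcal L$ with these relations added.

**Theorem 8 (Maximality).**

(a) Consider the standard design with a binary outcome and four classes of treatments. Let $N_a$ count the treatments of class $a$ that would succeed. Let $H$ be the set of permutations of the triples $(i,i,i-1)$, $i\ge1$. No expression equals, for all $n$ and all compatible data, the tight upper bound on

$$P\big(N_4\le N_1^2+N_2^2+N_3^2+\mathbf 1_H(N_1,N_2,N_3)\big).\tag{5}$$

(b) For every family $\mathcal R$, the following are equivalent:

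1. Every relation in $\mathcal R$ is Presburger.
2. For every design and query definable in $\mathcal L(\mathcal R)$, the tight upper bound has a closed form.
3. For every event definable in $\mathcal L(\mathcal R)$, the tight upper bound in the standard design is given by an expression.

If these fail, $\mathcal L(\mathcal R)$ also defines an event whose bounds are not computable from $n$ and rational data.

Part (b) is a statement about languages. An individual non-Presburger query may still have a closed form. Appendix A.4 also shows that expressions can fail to exist when a query compares ordered doses, or compares outcomes on an unbounded ordinal scale.

## 4 Examples

The list of terms produced by Theorem 5 can be very long. We derive two short instances by hand to show what the terms look like.

### 4.1 Benefit and Harm in the Same Patient

Let $y_1,y_2,y_3$ denote poor, moderate and good outcomes. Shu et al. [2025] motivate their medical example by patients whom one treatment helps and another harms, and they bound one such response pattern. We bound the whole group,

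$$\mathrm{Het}=P(\exists\, i,j:\ {y_3}_{x_i},\ {y_1}_{x_j}).$$

For $a\in\{1,3\}$, let $\bar a$ be the other index, and define

$$u_{aj}=P(x_j)-P(x_j,y_a),\qquad e_{aj}=1-P({y_a}_{x_j})-u_{aj},$$

$$A_a=\min\Big\{\sum_ju_{aj},\ \min_j(u_{aj}+e_{aj}),\ \min_{|I|\ge2}\frac{\sum_{j\in I}e_{aj}}{|I|-1}\Big\},$$

$$W_a(J)=\sum_{j\notin J}u_{aj}+\sum_{j\in J}\big[P(x_j)+e_{\bar aj}\big].$$

The quantity $A_a$ is the bound (1) for the event that no treatment gives $y_a$.

**Theorem 9 (Cross-treatment heterogeneity).** For three outcomes, every $n$, and all compatible experimental and observational data, the tight lower bound on $\mathrm{Het}$ is

$$
\max\left\{\begin{array}{ll}
0,&\\ 1-A_1-A_3,&\\[2pt]
1-\dfrac{W_a(J)+(|J|-1)A_a}{|J|},& a\in\{1,3\},\ \emptyset\ne J\subseteq[n]
\end{array}\right\}.
$$

Consider hypothetical data from a trial with 100 patients per arm and an observational study of 1000 patients.

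| | Trial $x_1$ | Trial $x_2$ | Trial $x_3$ | Chose $x_1$ | Chose $x_2$ | Chose $x_3$ |
|---|---|---|---|---|---|---|
| poor | 9 | 14 | 58 | 10 | 10 | 480 |
| moderate | 50 | 45 | 40 | 230 | 230 | 10 |
| good | 41 | 41 | 2 | 10 | 10 | 10 |

Here $A_1=0.42$ and $A_3=0.59$, so subtracting the two conjunction bounds gives no information. The best term has $a=1$ and $J=\{1,2\}$, with $W_1(J)=1.22$. It gives $\mathrm{Het}\ge0.18$.

### 4.2 Two Families of Educational Programs

A platform offers $k\ge2$ tutoring programs, indexed by $I$, and $l\ge2$ self-study programs, indexed by $J$. Only experimental data are available. Let $\mathcal E$ be the event that a learner would pass ($y$) under every program of one family and at least one program of the other.

On $\mathcal E$, the numbers of passes satisfy $(l-1)N_I+(k-1)N_J\ge kl-1$. Hence

$$P(\mathcal E)\le\frac{l-1}{kl-1}\sum_{j\in I}P(y_{x_j})+\frac{k-1}{kl-1}\sum_{j\in J}P(y_{x_j}).$$

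To obtain equality, give mass $w_j>0$ to learners who pass exactly under $x_j$ and under the entire other family. Take $\sum_jw_j<1$, and let all remaining learners always fail. The linear map from $w$ to the pass rates is invertible because $kl\ne1$. The bound is therefore tight on an open set of pass rates, so the quadratic denominator cannot be avoided.

## 5 Conclusion

The known closed forms for conjunctions are instances of a general theorem. With finitely many response categories, every Presburger counting query has a computable closed form that is tight for all numbers of treatments. Adding any new relation on counts to the language destroys this guarantee.

Two limitations suggest further work. First, our construction is not economical, and we have not implemented it. Sharp estimates of the number of blocks would show when automatic derivation is practical. Second, our designs impose linear constraints on response types. Causal diagrams with several independent latent variables generally impose nonlinear constraints and are not covered.

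## A Supplemental Material

### A.1 Designs and Counting Queries

**Proof of Lemma 3.** Every compatible SCM satisfies (2). Conversely, draw $Z$ from a law on $\Omega_n$ satisfying (2), and let $X$ be the treatment whose letter has second coordinate $1$.

Given $Z$, draw each $Y_{x_j}$ from the category specified by $Z_j$. Use weights proportional to $P(x_j,y)$ if $X=x_j$, and to $P(y_{x_j})-P(x_j,y)\ge0$ otherwise. By (2), the events $\{Y_{x_j}=y,X=x_j\}$ and $\{Y_{x_j}=y,X\ne x_j\}$ have exactly these probabilities. Taking $(X,Y_{x_1},\dots,Y_{x_n})$ as the exogenous variable gives the required SCM. ∎

### A.2 Closed-Form Bounds in All Dimensions

The *distance* between two words is the number of positions where they differ. A cost is *separable* if it has the form $\kappa(z)=\text{const}+\sum_j\kappa_j(z_j)$.

**Lemma 10.** For every linear set $E\subseteq\mathbb N^\Sigma$, one can compute $g\ge1$ with the following properties. Let $n$ be arbitrary, let $V=\{z\in\Sigma^n:N(z)\in E\}$ be nonempty, and let $\kappa$ be any separable cost.

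(a) A word $z\in V$ minimizes $\kappa$ on $V$ if no word of $V$ within distance $g$ is cheaper.

(b) There is a partition of $[n]$ into at most $|\Sigma|(g+1)^{|\Sigma|}$ blocks such that permutations within blocks preserve the set of minimizers.

**Proof.** Write $E=\{a+Au:u\in\mathbb N^r\}$, and let $\mathbf e_\sigma$ denote the unit vectors of $\mathbb Z^\Sigma$. Consider the nonnegative integer solutions $(k,v^+,v^-)$ of

$$\sum_{\sigma\ne\tau}k_{\sigma\tau}(\mathbf e_\tau-\mathbf e_\sigma)=A(v^+-v^-).\tag{6}$$

This system does not involve $n$. By Gordan's lemma, every solution is a sum of members of a finite computable set of solutions, its Hilbert basis [Schrijver, 1986, §16.4]. Let $g\ge1$ bound $\sum k_{\sigma\tau}$ on that basis.

*Decomposition.* Take $z,z'\in V$, with profiles $a+Au$ and $a+Au'$. Let $k_{\sigma\tau}$ count the positions where $z_j=\sigma$ and $z'_j=\tau$. Let $v^+$ and $v^-$ be the positive and negative parts of $u'-u$. These solve (6).

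Write this solution as a sum of basis elements $(k^i,v^{i,+},v^{i,-})$. Split the positions where $z$ and $z'$ differ into disjoint sets $I_i$, with $k^i_{\sigma\tau}$ changes from $\sigma$ to $\tau$ in $I_i$. Then $|I_i|\le g$.

Let $h^i$ agree with $z'$ on $I_i$ and with $z$ elsewhere. Its profile is $a+A(u+v^{i,+}-v^{i,-})$. Since $v^{i,-}\le v^-\le u$, we have $h^i\in V$. Separability gives

$$\kappa(z')-\kappa(z)=\sum_i\big[\kappa(h^i)-\kappa(z)\big].\tag{7}$$

This proves (a).

*Ranks.* For (b), fix a minimizer $z$ and define

$$\delta_j(\tau)=\kappa_j(\tau)-\kappa_j(z_j),\qquad
\rho_j(\tau)=\min\big\{g,\ \#\{i:z_i=z_j,\ \delta_i(\tau)<\delta_j(\tau)\}\big\}.$$

Put two positions in one block if they have the same letter in $z$ and the same vector $(\rho_j(\tau))_{\tau\in\Sigma}$. The number of blocks is within the stated bound. For $i,j$ in one block,

$$\rho_j(\tau)<g\quad\Longrightarrow\quad\delta_i(\tau)=\delta_j(\tau),\tag{8}$$

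because a strict inequality between the two values would make their untruncated ranks differ.

We claim that if $z'$ is a minimizer and $z'_j=\tau\ne z_j$, then $\rho_j(\tau)<g$. The summands in (7) are nonnegative and total zero. Hence some minimizer $h$ has $h_j=\tau$ and differs from $z$ in at most $g-1$ other positions.

Suppose $\rho_j(\tau)=g$. At least $g$ positions $i\ne j$ then have $z_i=z_j$ and $\delta_i(\tau)<\delta_j(\tau)$, and one of them has $h_i=z_i$. Swapping positions $i$ and $j$ in $h$ preserves the profile and changes the cost by $\delta_i(\tau)-\delta_j(\tau)<0$. This contradiction proves the claim.

Now let $i,j$ lie in one block, and let $z'$ be any minimizer. Then $\delta_i(z'_j)=\delta_j(z'_j)$. Indeed, both sides vanish if $z'_j=z_j$, and otherwise the claim and (8) apply. Likewise $\delta_i(z'_i)=\delta_j(z'_i)$. Swapping $i$ and $j$ in $z'$ therefore preserves both cost and profile. Such swaps generate all permutations within blocks. ∎

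**Proof of Theorem 5.**

*Step 1: affine pieces.* Decompose the definable set $\{(c,F^+(c),F^-(c)):c\in D\}$ into linear sets. This writes $D$ as a union of linear sets $D_1,\dots,D_L$, on each of which $F(a+Au)=a'+A'u$.

Because $F$ is a function, $Au=Au'$ implies $A'u=A'u'$ for $u,u'\in\mathbb N^r$. Every integer vector is such a difference $u-u'$, so $\ker A\subseteq\ker A'$. Thus $F$ agrees on $D_\ell$ with a computable rational affine map $F_\ell$.

Put $\Omega_{n,\ell}=\{z\in\Sigma^n:N(z)\in D_\ell\}$. Let $g$ be the largest constant that Lemma 10 gives for these pieces, and set

$$B_0=\big(|\Sigma|(g+1)^{|\Sigma|}\big)^L.$$

For $\lambda=(\lambda_1,\dots,\lambda_n)\in(\mathbb R^d)^n$, define the slack

$$S_\lambda(z)=\sum_j\lambda_j\cdot\phi(z_j)-\theta\cdot F(N(z)).$$

Since $F_\ell$ is affine, $S_\lambda$ is separable on each $\Omega_{n,\ell}$. For compatible data, linear programming duality gives

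$$U_n(P,\theta)=\min\Big\{\sum_j\lambda_j\cdot P_j:\ S_\lambda\ge0\text{ on }\Omega_n\Big\}.\tag{9}$$

No constant term is needed, because the first coordinate of $\phi$ is $1$.

*Step 2: an optimum with boundedly many blocks.* Fix $n$, $\theta$ and compatible $P$. The optimal face of (9) contains a minimal face $\Phi$ of the feasible polyhedron. A minimal face is an affine subspace obtained by turning some constraints into equations [Schrijver, 1986, Theorem 8.4].

Each slack is affine in $\lambda$ and nonnegative on $\Phi$, hence constant on $\Phi$. Choose $\lambda^*\in\Phi$ and let $T=\{z\in\Omega_n:S_{\lambda^*}(z)=0\}$. It follows that

$$\Phi=\{\lambda:S_\lambda(z)=0\text{ for all }z\in T\}.\tag{10}$$

The set $T$ is nonempty by complementary slackness.

Each $T\cap\Omega_{n,\ell}$ is either empty or the set of minimizers of $S_{\lambda^*}$ on $\Omega_{n,\ell}$. Apply Lemma 10(b) to the nonempty ones and take the common refinement. This gives a partition $K_1,\dots,K_{B_0}$ of $[n]$, with empty blocks allowed, such that permutations within blocks preserve $T$.

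Permuting $\lambda$ and $z$ together leaves $S_\lambda(z)$ unchanged. By (10), permutations within blocks therefore preserve $\Phi$. Averaging $\lambda^*$ over them gives a point of $\Phi$ that is constant on each $K_b$.

*Step 3: rational coefficients.* Write $\lambda_j=\mu_b$ for $j\in K_b$. Such a point lies in $\Phi$ exactly when

$$\sum_b\mu_b\cdot\sum_{j\in K_b}\phi(z_j)=\theta\cdot F(N(z))\qquad\text{for all }z\in T.\tag{11}$$

This system is consistent by Step 2. Its rank $t$ satisfies $1\le t\le B_0d$.

Choose $t$ words $z^1,\dots,z^t\in T$ and a set $C$ of $t$ unknowns that give a nonsingular submatrix. Set the other unknowns to zero and solve these $t$ equations. The solution satisfies all of (11), since the chosen rows span the row space of a consistent system. The resulting $\lambda$ lies in $\Phi$, so it is feasible and optimal.

Choose $\ell_i$ with $z^i\in\Omega_{n,\ell_i}$. For each nonempty $\Omega_{n,\ell}$, choose a word $w^\ell$ minimizing this $S_\lambda$ on it.

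*Step 4: the terms.* We now define a list that does not depend on $n$, $\theta$ or $P$. It has one term for each choice of

- an integer $t$ with $1\le t\le B_0d$,
- a set $C\subseteq[B_0]\times[d]$ of size $t$,
- indices $\ell_1,\dots,\ell_t\in[L]$, and
- a set $G\subseteq[L]$.

The blocks of the term are indexed by the *labels* in $[B_0]\times\Sigma^t\times\Sigma^G$. Assigning a label to every treatment amounts to specifying a partition $K_1,\dots,K_{B_0}$, words $z^1,\dots,z^t$, and words $w^\ell$ for $\ell\in G$.

Let $s$ be the vector of sizes of the label classes. The sums $\sum_{j\in K_b}\phi(z^i_j)$ and the profiles of all these words are linear in $s$. Let $M(s)$ be the $t\times t$ matrix of (11) with rows $z^1,\dots,z^t$ and columns $C$. Define $\mu$ to be zero outside $C$, and on $C$ put

$$\mu=M(s)^{-1}\big(\theta\cdot F_{\ell_i}(N(z^i))\big)_{i\le t}.$$

By Cramer's rule, $\mu$ is rational in $s$ and linear in $\theta$. Give each label with first component $b$ the coefficient vector $\mu_b$, and put $\lambda_j=\mu_b$ for $j\in K_b$. The instance (3) is then $\sum_j\lambda_j\cdot P_j$.

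The side condition has three parts.

1. $\det M(s)\ne0$.
2. $N(w^\ell)\in D_\ell$ for $\ell\in G$, and $\Omega_{n,\ell}=\emptyset$ for $\ell\notin G$.
3. For each $\ell\in G$ and each $w\in\Omega_{n,\ell}$ within distance $g$ of $w^\ell$, we have $0\le S_\lambda(w^\ell)\le S_\lambda(w)$.

We check that this has the form required by Definition 4. Part 2 is a Presburger condition on $s$, since $n$ is the sum of the entries of $s$.

For part 3, describe $w$ by a list of at most $g$ pairs, each giving the label of a changed position and its new letter. There are finitely many such lists. A list describes a word of $\Omega_{n,\ell}$ exactly when each label class is large enough and the changed profile lies in $D_\ell$. This is again a Presburger condition on $s$. For a fixed list, $S_\lambda(w)$ is a polynomial in $(s,\theta)$ divided by $\det M(s)$.

Part 3 is thus a finite conjunction of implications. Eliminating quantifiers, multiplying by $(\det M(s))^2$ and clearing constant denominators gives the required form. All these constructions are effective.

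*Step 5: soundness and tightness.* Consider any instance. By part 3 and Lemma 10(a), each $w^\ell$ minimizes $S_\lambda$ on $\Omega_{n,\ell}$ and has nonnegative slack. By part 2, the remaining pieces are empty. Hence $\lambda$ is feasible in (9), and the instance is at least $U_n(P,\theta)$.

Conversely, take the choices made in Step 3, with $G=\{\ell:\Omega_{n,\ell}\ne\emptyset\}$. They satisfy the side condition and give an instance equal to $U_n(P,\theta)$. ∎

### A.3 Evaluating the Bounds

**Proof of Theorem 6.** Assigning treatments to blocks of sizes $s$ at costs $\kappa_{jb}$ is a transportation problem. By integrality and duality, its value is the maximum over $\pi\in\mathbb R^B$ of the bracket in (4). Adding a constant to $\pi$ leaves the bracket unchanged, so we may take $\pi_1=0$.

The bracket is affine on each closed cell of the arrangement of hyperplanes $\pi_b-\pi_{b'}=\kappa_{jb}-\kappa_{jb'}$. Within $\{\pi_1=0\}$ these cells contain no lines, so the maximum is attained at a vertex of a cell. A vertex is determined by $B-1$ independent equations, whose pairs $bb'$ form a spanning tree.

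There are $O(n^{B-1})$ size vectors and $O(n^{B-1})$ labeled trees. Each bracket takes $O(n)$ operations. ∎

### A.4 Maximality of the Counting Language

**Proof of Theorem 8(a).** We compare powers of two in denominators. Let $\nu(v)$ be the exponent of $2$ in a rational number $v$, with $\nu(0)=\infty$.

*Expressions.* For every expression there is a constant $c$ with the following property. If $n\ge2$ and all data entries are rational with denominators at most $n^3$, then

$$\nu(\text{value})\ge-c\log n.\tag{12}$$

We prove this by induction on the expression, uniformly in its free variables. It holds for atoms and data entries. A common lower bound on $\nu$ is preserved by sums, differences, minima and maxima of any length. A product of two values adds their exponents. Finally, a nonzero value of a fixed integer polynomial in the atoms has size $n^{O(1)}$, so dividing by it lowers $\nu$ by $O(\log n)$.

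*A distribution on triples.* Put $\eta_i=\big(1-(-1/2)^i\big)/3$. Then $\eta_0=0$, $0\le\eta_i\le1/2$, and $2\eta_i+\eta_{i-1}=1$. Consequently

$$\mathbf 1_H(i_1,i_2,i_3)\le\eta_{i_1}+\eta_{i_2}+\eta_{i_3}.\tag{13}$$

Fix $r\ge1$ and set $\varepsilon=(1-\eta_r)/(r+1)$. Since $\nu(\eta_r)=-r$, we have $\nu(\varepsilon)\le-r$.

Let $Q$ put mass $\eta_{r+1-i}/(r+1)$ on each of the three permutations of $(i,i,i-1)$, for $1\le i\le r$, and mass $\varepsilon$ on $(0,0,0)$. In each coordinate, a value $i\ge1$ has mass $(2\eta_{r+1-i}+\eta_{r-i})/(r+1)$, and the value $0$ has mass $\eta_r/(r+1)+\varepsilon$. Both equal $1/(r+1)$. Thus $Q$ is a probability law with uniform marginals on $\{0,\dots,r\}$, and

$$Q(H)=\frac3{r+1}\sum_{i=0}^r\eta_i=1-\varepsilon.\tag{14}$$

*The data.* Give each of the first three classes $r$ treatments, and let the $j$th succeed with probability $(r+1-j)/(r+1)$. Give the fourth class $m=4r^2$ treatments. Let each succeed with probability $\alpha/m$, where $\alpha=r(2r+1)/2+1\le m$.

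Thus $n=4r^2+3r$. Set $P(x,y)=P(y_x)/n$. All data entries have denominators at most $2n^2\le n^3$.

*Upper bound.* Let $h$ be the right side of the inequality in (5), and put $\psi(i)=i^2+\eta_i$. By (13), $h\le\psi(N_1)+\psi(N_2)+\psi(N_3)$.

The increments $\Delta_j=\psi(j)-\psi(j-1)$ are increasing, since $|\eta_j-\eta_{j-1}|\le1/2$. Also $\psi(0)=0$. So $\psi(N_a)$ is at most the sum of $\Delta_j$ over the successful treatments of class $a$. In every compatible model, (14) now gives

$$E[h]\le3\sum_{j=1}^r\Delta_j\frac{r+1-j}{r+1}=\frac3{r+1}\sum_{i=0}^r\psi(i)=\alpha-\varepsilon.$$

We have $E[N_4]=\alpha$ and $N_4-h\le m\,\mathbf 1\{N_4>h\}$. Hence (5) is at most $1-\varepsilon/m$.

*Attainment.* Draw $(N_1,N_2,N_3)$ from $Q$, and let exactly the first $N_a$ treatments of class $a$ succeed. Then $E[h]=\alpha-\varepsilon$ and $h\le3r^2+1\le m$.

Set $N_4=h$, except on a fraction $1/m$ of the units with triple $(0,0,0)$, where we set $N_4=m$. This gives $E[N_4]=\alpha$. Let a uniformly random set of $N_4$ treatments of the fourth class succeed, and draw $X$ uniformly and independently. This model reproduces the data and attains $1-\varepsilon/m$.

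The tight bound therefore has $\nu\le-r$, while $n\le7r^2$. For large $r$ this contradicts (12). ∎

**Proof of Theorem 8(b).** Statement 1 implies statement 2 by Theorem 5. Statement 2 implies statement 3 because closed forms are expressions.

Suppose statement 1 fails for a relation $R\in\mathcal R$. We use the following result of Michaux and Villemaire [1996]: if $R$ is not Presburger, then $(\mathbb N,+,R)$ first-order defines an infinite set $S\subseteq\mathbb N$ whose consecutive differences are unbounded.

Call $b\in S$ a *record* if the gap following $b$ exceeds every earlier gap. List the records as $b_1<b_2<\cdots$. The gap following $b_k$ is at least $k$, so $b_{k+1}\ge b_k+k$. The relation $v=b_k$ is definable in $\mathcal L(\mathcal R)$: it says that $v$ is a record and exactly $k$ records are at most $v$.

For $k>j$, the intervals $[b_k,b_k+j)$ are disjoint. Therefore

$$i\cdot j=\#\{v:\ \exists k\ (j<k\le j+i\ \text{ and }\ b_k\le v<b_k+j)\}.$$

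So $\mathcal L(\mathcal R)$ defines multiplication, and hence the event in (5). By part (a), statement 3 fails.

With addition and multiplication, the language also defines an undecidable set $K\subseteq\mathbb N$. Consider the event that the number of successful treatments lies in $K$. If every treatment succeeds with probability one, both its bounds equal $\mathbf 1\{n\in K\}$, which is not computable. ∎

**Ordered outcomes and doses.** By (13) and (14), each of the following events has tight upper bound $1-\varepsilon$ when $P(x,y)=P(y_x)/n$.

- Three treatments have uniform outcomes on $\{0,\dots,r\}$. The event is $(Y_{x_1},Y_{x_2},Y_{x_3})\in H$.
- Three drugs have doses $0,\dots,r$, and each drug–dose pair succeeds with probability $1/(r+1)$. The event is that each drug succeeds at exactly one dose and these doses form a triple in $H$.

By (12), neither bound is given by an expression. In the first case, the number of outcome values plays the role of $n$ in Definition 7.

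### A.5 Benefit and Harm in the Same Patient

**Proof of Theorem 9.** Write $p_j=P(x_j)$. We have $u_{aj}=P(Y_{x_j}\ne y_a,X=x_j)$ and $e_{aj}=P(Y_{x_j}\ne y_a,X\ne x_j)$. Hence $u_{1j}+u_{3j}\ge p_j$ and $e_{1j}+e_{3j}\ge1-p_j$.

*Reduction to a table.* Split the units outside the target event into disjoint sets $G_1,G_3$, so that no treatment gives $y_a$ on $G_a$. Put

$$t_{aj}=P(G_a,x_j),\qquad T_a=\sum_jt_{aj},\qquad l_{aj}=\max\{0,T_a-e_{aj}\}.$$

Then

$$l_{aj}\le t_{aj}\le u_{aj},\qquad t_{1j}+t_{3j}\le p_j.\tag{15}$$

Conversely, given a table satisfying (15), construct $X,G_1,G_3$ with these masses. For each $j$, assign $Y_{x_j}$ its prescribed masses on $\{X=x_j\}$ and on $\{X\ne x_j\}$, avoiding $y_a$ on $G_a$. The only nontrivial Hall conditions for these assignments are $t_{aj}\le u_{aj}$ and $T_a-t_{aj}\le e_{aj}$, and both hold. So the tight lower bound is $1-\max(T_1+T_3)$ over such tables.

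*Eliminating the table.* Fix $T_1,T_3\ge0$. Subtract the lower bounds $l_{aj}$ and apply the max-flow min-cut theorem. A table exists exactly when

$$l_{aj}\le u_{aj},\quad \sum_jl_{aj}\le T_a,\quad l_{1j}+l_{3j}\le p_j,\quad T_a\le\sum_j\min\{u_{aj},p_j-l_{\bar aj}\},\quad T_1+T_3\le1.$$

The last condition uses $u_{1j}+u_{3j}\ge p_j$. The third follows from the first and last, because $e_{1j}+e_{3j}\ge1-p_j$. Expanding the other conditions gives

$$T_a\le A_a,\qquad T_1+T_3\le1,\qquad T_a+|J|\,T_{\bar a}\le W_a(J)\quad(J\ne\emptyset).\tag{16}$$

The points $(A_1,0)$ and $(0,A_3)$ satisfy the five conditions and so are feasible. Every bound in the theorem follows from a nonnegative combination of (16), which proves soundness.

*Tightness.* Take a maximizer of $T_1+T_3$. If $T_1+T_3=1$, or if a constraint with $|J|=1$ holds with equality, a listed bound is attained. Assume that neither happens.

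If $T_1<A_1$, then $T_3>0$. Moving in direction $(2,-1)$ would increase the objective, so some constraint with right side $W_3(J')$ holds with equality. Symmetrically, if $T_3<A_3$, then some constraint with right side $W_1(J)$ holds with equality. A listed bound is therefore attained unless both $T_1<A_1$ and $T_3<A_3$.

In that case both constraints are equalities. In any table satisfying (15), equality for $W_a(J)$ forces

$$t_{aj}=u_{aj}\quad(j\notin J),\qquad t_{1j}+t_{3j}=p_j\ \text{ and }\ T_{\bar a}-t_{\bar aj}=e_{\bar aj}\quad(j\in J).$$

Pick $j\in J$. If $j\in J'$, then $T_1+T_3=p_j+e_{1j}+e_{3j}\ge1$. If $j\notin J'$, then $T_3=u_{3j}+e_{3j}\ge A_3$. Both contradict our assumptions. ∎
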